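# Bayesian density regression with missing discrete outcomes: two sharp thresholds for consistency

Claude

*Autonomous unpublished manuscript*

*Abstract*

We determine how many responses may be missing before a joint Dirichlet process mixture for density regression ceases to be consistent. The model is the latent Gaussian mixture of Papageorgiou (2019), with its Wishart base measure, fixed hyperparameters and one covariate. The covariate has a continuous positive density on $[0,1]$ and is recorded for $N$ units. The response is recorded for $n$ of them, selected completely at random, and its conditional distribution varies continuously with the covariate.

With Poisson cut-points, an over-dispersed Poisson mixture regression with rates in a compact subset of $(0,\infty)$ is estimated consistently in $L^1$, under every such covariate density, if and only if $\liminf n/N>0$. For an ordinary Poisson regression with positive mean, the condition is $\liminf n\log N/N>0$. When this second condition fails, then for a topologically generic covariate density the posterior concentrates, along a subsequence, on the prior guess of the response distribution. Corresponding results are given for the other kernels of the model. The lower bounds rest on a rigidity property of Gaussian location-scale mixtures with a growing number of components.

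## 1 Introduction

We study the estimation of a conditional probability mass function (pmf) $f(y|x)$ when the covariate $x$ is always recorded and the discrete response $y$ is often missing. In the joint approach of Müller, Erkanli & West (1996), one fits a Dirichlet process mixture model (DPMM)

$$f_P(y,x)=\int k(y,x;\theta)\,dP(\theta)=\sum_{h=1}^\infty \pi_h\,k(y,x;\theta_h)$$

and then conditions on $x$. Versions for discrete data have been developed by Taddy & Kottas (2010), Dunson & Bhattacharya (2011) and DeYoreo & Kottas (2015). Consistency with complete data has been studied by Hannah, Blei & Powell (2011) and Norets & Pelenis (2012).

Papageorgiou (2019) obtained the kernel by cutting a latent Gaussian variable at points determined by a Poisson, negative binomial or other parametric pmf. He gave sufficient conditions for weak consistency with complete data, and put forward the direct handling of missing values as a main advantage of the joint approach. We ask how far that consistency result extends in this direction.

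The available theory is reassuring. Chérief-Abdellatif & Näf (2026) extend posterior contraction theory to data that are missing at random under a given mechanism. Liang, Mukherjee & West (2007) explain how unlabelled covariates inform mixture regression. The harm from unlabelled data analysed by Cozman, Cohen & Cirelo (2003) is due to misspecification. The closest warning is that of Wade, Dunson, Petrone & Trippa (2014), who observed that many covariates can dominate the partition of a joint DPMM and leave clusters too small for efficient prediction; see also Wade, Inácio & Petrone (2023). We borrow that intuition. To our knowledge, these works neither show that missing responses can make a correctly specified DPMM inconsistent nor locate the point at which this happens.

We find two such points, for one covariate with a continuous positive density on $[0,1]$. Let $n$ of the $N$ responses be observed.

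- If $n/N$ is bounded away from zero, the posterior is consistent at continuous regressions that are compact mixtures of the chosen pmf.
- If $n/N\to0$, however slowly, then for a generic covariate density $L^1$ consistency fails unless every conditional pmf is a single member of the parametric family, or a limit of members.
- Continuous regressions within the parametric family remain estimable as long as $n$ is at least of order $N/\log N$. Below that order, for a generic covariate density and along a subsequence, the posterior concentrates on the prior guess.

Section 2 gives the model and the assumptions, Section 3 the results and Section 4 an illustration. Section 5 discusses their scope. The proofs occupy three appendices.

## 2 Methodology

### 2.1 Model specification

Let $K(y;\xi)$ be a parametric pmf on the non-negative integers, with distribution function $F(y;\xi)$. Any offset is common to all units and is absorbed into $K$. The cut-points are $c_{-1}=-\infty$ and $c_y=\Phi^{-1}\{F(y;\xi)\}$.

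Write $\phi_\sigma$ for the $\mathrm N(0,\sigma^2)$ density and $\phi=\phi_1$. Let $\theta=(\mu,\sigma,\xi,\rho)$, where $\rho$ is the correlation between the covariate and the latent response. The kernel is

$$
\begin{aligned}
k(y,x;\theta)&=\phi_\sigma(x-\mu)\,p\{y\,|\,(x-\mu)/\sigma;\xi,\rho\},\\
p(y|u;\xi,\rho)&=\Phi\Big(\frac{c_y-\rho u}{\sqrt{1-\rho^2}}\Big)-\Phi\Big(\frac{c_{y-1}-\rho u}{\sqrt{1-\rho^2}}\Big).
\end{aligned}\tag{1}
$$

Note that $\int\phi(u)p(y|u;\xi,\rho)\,du=K(y;\xi)$. The covariate density implied by $P$ is $g_P(x)=\sum_h\pi_h\phi_{\sigma_h}(x-\mu_h)$.

### 2.2 Prior specification

The mixing distribution $P$ has a Dirichlet process prior $\Pi$ with fixed concentration $\alpha$ and fixed base distribution $P_0$. The weights $\pi_h$ are listed in stick-breaking order. We assume the following.

**C1.** Under $P_0$ the four coordinates of $\theta$ are independent. The location $\mu$ is normal, and $\sigma^2$ is a multiple of a chi-squared variable with $\eta>1$ degrees of freedom. The correlation $\rho$ either has a positive continuous density on $(-1,1)$ or is zero.

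**C2.** There is a non-empty open set $\Xi$ on which the prior of $\xi$ has a positive continuous density and $K(\cdot;\xi)$ has a fixed support $\mathcal Y$. On each compact subset of $\Xi$, the absolute value and the Lipschitz constant of $\xi\mapsto\log K(y;\xi)$ are at most $C(1+y)^2$, for $y\in\mathcal Y$.

The Wishart prior with diagonal scale matrix used by Papageorgiou (2019) gives C1 with $\eta=4$. The case $\rho=0$ is the product kernel. With the priors of that paper, C2 holds on the whole parameter space for the Poisson, negative binomial, binomial, beta-binomial and binary pmfs. For the generalised Poisson pmf it holds with $\Xi=\{\xi_2>1\}$; the prior may also charge values outside $\Xi$.

The *prior guess* of the response distribution is $\bar K(y)=\int K(y;\xi)\,dP_0$. We write $\mathcal K$ for the $\ell^1$ closure of the whole family $\{K(\cdot;\xi)\}$.

### 2.3 Sampling scheme

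The pairs $(Y_i,X_i)$, $i\le N$, are independent with density $f_0(y,x)=g(x)q_x(y)$. We observe every $X_i$, but only $Y_1,\dots,Y_n$, where $n=n_N$ is a given sequence with $1\le n\le N$. The posterior is denoted by $\Pi_N$.

**C3.** The density $g$ belongs to the set $\mathcal G$ of densities that are continuous and positive on $[0,1]$ and vanish elsewhere. The pmfs $q_x$ are supported in $\mathcal Y$, are continuous in $x$ for the $\ell^1$ norm, and have uniformly bounded second moments.

We call any such $q$ a *regression*. It is *mixed* if $q_x=\int K(\cdot;\xi)\,dG_x(\xi)$, where the distributions $G_x$ are supported in one compact subset of $\Xi$. This is the form of truth considered by Papageorgiou (2019). It is *unmixed* in the special case $q_x=K\{\cdot;\xi_0(x)\}$, where $\xi_0:[0,1]\to\Xi$ is continuous.

## 3 Consistency

We say that the posterior is *consistent* at $f_0$ if $\Pi_N(\|f_P-f_0\|_1>\epsilon)\to0$ in probability for every $\epsilon>0$. The error of the fitted conditional pmf is

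$$D(P)=\int g(x)\sum_y|f_P(y|x)-q_x(y)|\,dx.$$

By the triangle inequality,

$$\big|D(P)-\|f_P-f_0\|_1\big|\le\|g_P-g\|_1\le\|f_P-f_0\|_1.\tag{2}$$

With the supremum metric on $[0,1]$, $\mathcal G$ is an open subset of a complete metric space. A property holds for *generic* $g$ if it holds on a countable intersection of dense open sets. By Baire's theorem, such $g$ are dense in $\mathcal G$. Category arguments for Bayesian inconsistency go back to Freedman (1965); here the prior is held fixed.

Conditions C1–C3 are assumed in all the results. The first two are the lower bounds.

**Theorem 1.** Suppose that $\liminf n\log N/N=0$. For generic $g$ there is a subsequence of sample sizes along which, for every regression $q$,

$$\int\|f_P-g\bar K\|_1\,d\Pi_N(P)\to0\quad\text{in probability}.$$

In particular, even weak consistency fails unless $q_x=\bar K$ for all $x$.

**Theorem 2.** Suppose that $\liminf n/N=0$. For generic $g$ the following holds for every regression $q$ such that $q_x\notin\mathcal K$ for some $x$. There are $\epsilon_0>0$ and a subsequence of sample sizes along which

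$$\Pi_N\{D(P)>\epsilon_0\}\to1\quad\text{in probability}.$$

The next result shows that neither threshold can be moved.

**Theorem 3.** The posterior is consistent for every $g\in\mathcal G$ in each of the following cases:

(a) $q$ is mixed and $\liminf n/N>0$;

(b) $q$ is unmixed and $\liminf n\log N/N>0$.

**Corollary.** Fix a regression $q$.

(a) Let $q$ be mixed, with $q_x\notin\mathcal K$ for some $x$. The posterior is consistent for every $g\in\mathcal G$ if and only if $\liminf n/N>0$.

(b) Let $q$ be unmixed and not identically $\bar K$. The posterior is consistent for every $g\in\mathcal G$ if and only if $\liminf n\log N/N>0$.

With Poisson cut-points, case (a) applies as soon as some $G_x$ is non-degenerate, because $q_x$ is then over-dispersed. Case (b) applies to every Poisson regression with a continuous positive mean. It also applies to every binary regression with a continuous, non-constant success probability in $(0,1)$.

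When the number of responses is fixed, they are eventually forgotten under every covariate density in $\mathcal G$, including the uniform.

**Theorem 4.** Let $n$ be fixed and $N\to\infty$. For every $g\in\mathcal G$ and every regression $q$, the posterior probability of each weak neighbourhood of $g\bar K$ tends to one in probability.

Theorems 1 and 2 are proved in Appendix II, and Theorems 3 and 4 in Appendix III.

## 4 Illustration

Take Poisson cut-points with offset $20$ and the default $\mathrm{Gamma}(1,0.1)$ prior on the rate. Then $\bar K$ is geometric with mean $200$. Let the response be Poisson with mean $20\{1+\sin(11\pi x/5)+11x/4\}$. This is the mean function of the simulation study in Papageorgiou (2019), rescaled to $[0,1]$, and it never exceeds $95$. Let $n\sim N/(\log N)^2$.

An analyst who deletes the incomplete cases obtains a consistent posterior for every $g\in\mathcal G$, by Theorem 3. An analyst who keeps them obtains, for generic $g$ and along a subsequence, a posterior concentrated on the geometric pmf, with no covariate effect.

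Informally, the mechanism is as follows. Each narrow component costs a multiple of $\log N$ in log prior probability, so $N$ covariates can pay for almost $N/\log N$ components. An arbitrarily small ripple in $g$ makes them do so, and it determines nearly all of those components. If $n=o(N/\log N)$, most components contain no response. If only $n=o(N)$, they may contain many, but the responses cannot pay for splitting them. Splitting is what the model needs in order to represent a mixture of the chosen pmfs.

## 5 Discussion

We have identified the exact proportions of observed responses at which the joint DPMM keeps its consistency guarantee over all continuous positive covariate densities. The failures occur for correctly specified models and under the most favourable missingness mechanism. They cannot be caused by incomplete cases when the conditional pmf and the covariate density have independent priors, since such cases then leave the posterior of the regression unchanged.

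Theorems 1 and 2 also hold when $\alpha$ has a gamma prior, as shown at the end of Appendix II. Theorem 3 is proved only for fixed $\alpha$, and Theorem 2 makes no claim about the weak topology. The thresholds concern the worst case over continuous covariate densities. We have not determined their analogues under smoothness restrictions, with several covariates, or under inverse Wishart priors.

## 6 Appendix I

This appendix collects the tools and proves the rigidity lemma. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 6.1 Preliminaries

Let $Q=(\pi_h,\mu_h,\sigma_h)_{h\ge1}$, and call $(\xi_h,\rho_h)$ the *mark* of component $h$. Let $\delta_i$ be the component to which unit $i$ is allocated, and put $u_i=(X_i-\mu_{\delta_i})/\sigma_{\delta_i}$.

Write $\mathbb M$ for the joint law, under the Bayesian model, of $P$, the allocations and all $N$ pairs. Write $\Pi_X$ for its conditional law given the covariates alone. Under $\Pi_X$ the marks are independent draws from their prior, independent of $Q$ and the allocations. Let $m(X)$ be the marginal density of the covariates under $\mathbb M$, and $m(Y|X)$ the conditional pmf of the $n$ observed responses.

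For every event $\mathcal F$, Fubini's theorem gives the standard bound (see Ghosal & van der Vaart, 2017)

$$\mathrm E_g\Big[\Pi_X(\mathcal F)\,\mathbf 1\Big\{m(X)\ge e^{-t}\prod_{i\le N}g(X_i)\Big\}\Big]\le e^t\,\mathbb M(\mathcal F).\tag{3}$$

Under $\mathbb M$ the $u_i$ are independent standard normal variables, so $\mathbb M(\sum_{i\le N}u_i^2>2N)\le e^{-N/10}$.

Let $J_\epsilon$ be the least $J$ with $\sum_{h>J}\pi_h\le\epsilon$. Then $J_\epsilon-1$ is Poisson with mean $\alpha\log(1/\epsilon)$ (Muliere & Tardella, 1998). By thinning, for every set $U$ and integer $j\geq1$,

$$\Pi\big(\#\{h\le J_\epsilon:\theta_h\in U\}>j\big)\le\{\alpha\log(1/\epsilon)P_0(U)\}^j/j!.\tag{4}$$

The function $u\mapsto\phi(u)p(y|u;\xi,\rho)$ is bounded by $\phi$ and has total variation at most $2$. Hence each $k(y,\cdot;\theta)$ is within $\epsilon$ in $L^1$ of a step function with $C\epsilon^{-2}$ steps, and so is each normal density. It follows that $g_P$ and each $f_P(y,\cdot)$ are within $2\epsilon$ of step functions with $C\epsilon^{-2}J_\epsilon$ steps.

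Let $\mathcal E_V$ be the class of unions of at most $V$ intervals, or of at most $V$ sets $\{y\}\times\text{interval}$, according to context. Its Vapnik–Chervonenkis dimension is at most $2V$. The empirical measure $\mathbb P_n$ of a sample from any law $F_0$ therefore satisfies (Devroye & Lugosi, 2001)

$$\mathrm E\sup_{E\in\mathcal E_V}|\mathbb P_n(E)-F_0(E)|\le C\sqrt{V/n}.\tag{5}$$

Next, if $|\rho|\le1/2$ and $K=K(y;\xi)>0$, then

$$\log p(y|u;\xi,\rho)\ge\log K-|\rho|\,(u^2+2+4|\log K|).\tag{6}$$

Indeed, $\log\{\phi_{\sqrt{1-\rho^2}}(z-\rho u)/\phi(z)\}\ge-|\rho|(z^2+u^2)$. Apply Jensen's inequality to a standard normal $Z$ conditioned on $(c_{y-1},c_y]$. Its second moment is at most $4\log(\sqrt2/K)$, because the conditional mean of $e^{Z^2/4}$ is at most $\sqrt2/K$.

Lastly, minimising the ratio of two normal densities shows that

$$\phi_{\sigma'}(\cdot-\mu')\ge e^{-3\tau}\phi_\sigma(\cdot-\mu)\quad\text{if }|\mu'-\mu|\le\tau\sigma\text{ and }1+\tau\le\sigma'/\sigma\le1+2\tau.\tag{7}$$

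### 6.2 Rigidity of Gaussian lattices

Put $\Lambda_A(t)=\sum_{j\in\mathbb Z}\phi_A(t-j)$. This wrapped normal density is even, has period one and is strictly decreasing on $[0,1/2]$. It tends uniformly to $1$ as $A\to\infty$.

We use the theorem of Carreira-Perpiñán & Williams (2003) that a univariate mixture of $\nu$ Gaussians, with arbitrary variances, has at most $\nu$ local maxima; see also Améndola, Engström & Haase (2020). We also use deconvolution by the smallest variance, a device employed by Kalai, Moitra & Valiant (2010).

**Lemma 1.** Given $A>0$ and $C_0\ge1$, there is $M>A$ with the following property. Let $T\to\infty$ through integers. For each $T$, let $\chi=\sum_iw_i\phi_{s_i}(\cdot-z_i)$ be a finite sum with positive weights, and let $v:\mathbb R\to[0,C_0]$ vanish outside $[0,T]$. Suppose that $\|\chi-v\|_1\le\epsilon T$ with $\epsilon=\epsilon_T\to0$. Suppose also that, for some $a_j\in[1/C_0,C_0]$ and $d_j\in[0,C_0]$,

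$$\max_{1\le j<T}\ \sup_{|t|\le1}|v(j+t)-a_j\Lambda_A(t)-d_j|\to0.\tag{8}$$

Call a component *narrow* if $s_i\le M$, and let $\nu$ be the number of narrow components.

(i) We have $\nu\ge T-O(\epsilon T+1)$.

(ii) If $\nu\le T+o(T)$, then all but $o(T)$ indices $j$ have a component with $|w_i-a_j|+|z_i-j|+|s_i-A|=o(1)$, uniformly in $j$. The other narrow components have total weight $o(T)$.

*Proof.* (i) Define

$$\omega=C_0^{-1}\int_{-1/4}^{1/4}\{\Lambda_A(t)-\Lambda_A(t+\tfrac12)\}\,dt>0,\qquad M=\max(A+2,\,32C_0/\omega),\qquad w_0=\omega/32.$$

Split $\chi=\chi_1+\chi_2+\chi_3$. Here $\chi_1$ contains the $\nu_1$ narrow components of weight at least $w_0$, which we call *heavy*, and $\chi_2$ contains the other $\nu_2$ narrow components.

Since $|\phi_M'|\le2M^{-1}\phi_{\sqrt2M}$, we have $|\phi_s'|\le2M^{-1}\phi_M*\phi_s$ for $s>M$. Hence

$$|\chi_3'|\le2M^{-1}\phi_M*\chi\le\omega/16+\phi_M*|\chi-v|.$$

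Let $\Psi=|\chi-v|+\phi_M*|\chi-v|+\chi_2$, and call $j$ *regular* if $\int_{j-1}^{j+1}\Psi<\omega/8$. As $\int\Psi\le2\epsilon T+w_0\nu_2$, at most $32\epsilon T/\omega+\nu_2/2$ indices are not regular.

For regular $j$, the oscillation of $\chi_3$ on $[j-1,j+1]$ is at most $\omega/4$. By (8), for either sign,

$$\int_{-1/4}^{1/4}\{\chi_1(j+t)-\chi_1(j\pm\tfrac12+t)\}\,dt\ge\omega-o(1)-\omega/8-\omega/8>0.$$

Inside each interval of length $1/2$ centred at an integer or half-integer, choose a point at which $\chi_1$ equals its average over that interval. For regular $j$, there is a local maximum strictly between the points chosen for $j-\frac12$ and $j+\frac12$. These maxima are distinct, so $\nu_1$ is at least the number of regular indices. Thus

$$\nu\ge T-1-32\epsilon T/\omega+\nu_2/2,\tag{9}$$

which proves (i).

(ii) Now (9) gives $\nu_2=o(T)$. We need two observations.

**(W)** Narrow components located outside $[0,T]$, or in a union of $o(T)$ unit intervals, have total weight $o(T)$. In particular, this holds for any $o(T)$ narrow components.

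Those of the first kind put at least half their weight outside $[0,T]$. Those of the second kind put at least half their weight on a common set of measure $o(T)$. The claim follows from $\chi\le v+|\chi-v|$.

**(D)** Let $0\le r\le A$, and let $\lambda_T$ be finite measures with $\phi_r*\lambda_T\to a\Lambda_A+d$ in $L^1[-1,1]$. Then $\lambda_T\to(a\Lambda_{\sqrt{A^2-r^2}}+d)\,dt$ vaguely on $(-1,1)$. Here $\phi_0*\lambda=\lambda$, and $\Lambda_0\,dt$ is counting measure on $\mathbb Z$.

This is immediate for $r=0$. For $r>0$,

$$\phi_r*\lambda_T(t)=\phi_r(t)\int e^{tz/r^2}e^{-z^2/(2r^2)}\,d\lambda_T(z).$$

Every subsequence has a further subsequence along which these Laplace transforms converge almost everywhere on $(-1,1)$, and hence everywhere there by convexity. The continuity theorem for Laplace transforms gives (D).

*Step 1: for each $s<A$, only $o(T)$ components have $s_i\le s$.* Suppose not. Along a subsequence, the empirical distribution of the narrow scales converges to a law whose support has least point $s_*<A$. Choose $0\le r<s_*<r'<A$, except that $r=0$ if $s_*=0$.

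The components with $s_i\le r$ number $o(T)$. By (W), deleting them changes $\chi$ by $o(T)$ in $L^1$. What remains is $\phi_r*\lambda$, where $\lambda=\sum w_i\mathrm N(z_i,s_i^2-r^2)$. Outside an exceptional set of $o(T)$ indices, $\int_{j-1}^{j+1}|\phi_r*\lambda-v|\to0$ uniformly.

At least $cT$ heavy components have $r<s_i<r'$. By (W), one of them lies within $1/2$ of a non-exceptional $j$. Shift by this $j$ and pass to a subsequence along which $a_j$, $d_j$, $z_i-j$ and $s_i$ converge. By (D), the shifted $\lambda$ has a limit on $(-1,1)$ whose density is at most $C_0\Lambda_{\sqrt{A^2-s_*^2}}(0)+C_0$.

This limit dominates $w_0$ times a possibly degenerate normal law, with mean in $[-1/2,1/2]$ and variance at most $r'^2-r^2$. The density bound does not depend on $r$ or $r'$. Taking both close to $s_*$ gives a contradiction.

*Step 2: matching.* By Step 1 and (W), there is $r_T\uparrow A$ such that the components with $s_i<r_T$ have total weight $o(T)$. Delete them, and replace each remaining scale by $\bar s_i=\max(s_i,A)$. This changes $\chi$ by $o(T)$ in $L^1$ and yields

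$$\bar\chi=\phi_A*\lambda,\qquad\lambda=\sum w_i\mathrm N(z_i,\bar s_i^2-A^2).$$

Discard $o(T)$ exceptional indices as before. Take any sequence of the remaining $j$ along which $a_j\to a$ and $d_j\to d$. By (D), $\lambda(j+\cdot)$ converges on $(-1,1)$ to a point mass $a$ at zero plus $d$ times Lebesgue measure.

For $0<\gamma<1$, let $W_j(\gamma)$ be the total weight of the components with $|z_i-j|+\bar s_i-A\le\gamma$. On $[j-\gamma/4,j+\gamma/4]$, every other component contributes to $\lambda$ a density at most $C_\gamma$ times its contribution to $\bar\chi$. To see this, put $s'=(\bar s_i^2-A^2)^{1/2}$. At distance $z$ from $z_i$ the ratio of the two contributions is

$$(\bar s_i/s')\exp\{-z^2A^2/(2s'^2\bar s_i^2)\}.$$

This is bounded when $\bar s_i-A>\gamma/2$. In the remaining case $\bar s_i$ is bounded and $z\ge\gamma/4$, so it is again bounded, and there is no contribution if $s'=0$.

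Since $\bar\chi(j+\cdot)$ converges in $L^1[-1,1]$, these other components contribute no point mass to the limit. Hence $\liminf W_j(\gamma)\ge a$. The sequence of indices was arbitrary, so for some $\gamma_T\to0$ we have $W_j(\gamma_T)\ge a_j-o(1)$, uniformly over non-exceptional $j$. The parts of $\lambda$ counted by $W_j(\gamma_T)$ concentrate at $j$, so also $W_j(\gamma_T)\le a_j+o(1)$.

We have found $T-o(T)$ disjoint non-empty families of narrow components. As $\nu\le T+o(T)$, all but $o(T)$ of the families are singletons, and only $o(T)$ narrow components are left over. An application of (W) finishes the proof. ∎

## 7 Appendix II

### 7.1 A covariate density that determines the components

Fix $g\in\mathcal G$, $A\ge1$, $B>0$ and $0\le b<1/\Lambda_B(0)$. Let $N\to\infty$, possibly along a subsequence, and let $R=R_N\to\infty$ with $R^8\le\log\log N$. Put

$$T=\lfloor N/(R^8\log N)\rfloor,\qquad L=\lfloor T/R\rfloor,\qquad a(x)=g(x)\{1-b\Lambda_B(Lx)\},$$

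so that $T\log T\sim N/R^8$. Define

$$\chi_N(x)=\sum_j\frac{a(j/T)}{T}\,\phi_{A/T}\Big(x-\frac jT\Big)+\sum_j\frac{b\,g(j/L)}{L}\,\phi_{B/L}\Big(x-\frac jL\Big).\tag{10}$$

Both sums run over grid points within $T^{-1/2}$ of $[0,1]$. For this definition only, $g$ is continued as a constant beyond each endpoint. The second sum is absent if $b=0$. The number of terms is $J=T+L\mathbf 1(b>0)+O(\sqrt T)$.

Let $g_N\in\mathcal G$ be the normalised restriction of $\chi_N$ to $[0,1]$. The function $a$ varies by $o(1)$ over distances $O(1/T)$, the function $g$ does so over distances $O(1/L)$, and $\int_0^1\chi_N\to1$. Hence, uniformly on $[0,1]$,

$$g_N(x)=a(x)\Lambda_A(Tx)+b\,g(x)\Lambda_B(Lx)+o(1).\tag{11}$$

In particular, $\limsup\|g_N-g\|_\infty\le\|g\|_\infty\|\Lambda_A-1\|_\infty$, which is arbitrarily small for large $A$.

Say that $Q$ *copies* $\chi_N$ to within $\gamma$ if two things hold. First, $\|g_P-g_N\|_1\le\gamma$. Second, in each sum in (10), all but a fraction $\gamma$ of the terms $w\phi_\sigma(\cdot-\mu)$ are matched to distinct components $h$ with

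$$|\pi_h/w-1|+|\mu_h-\mu|/\sigma+|\sigma_h/\sigma-1|\le\gamma.$$

**Lemma 2.** There is $\gamma_N\to0$ such that, for covariates drawn from $g_N$ and with probability tending to one,

$$\Pi_X\Big(Q\text{ copies }\chi_N\text{ to within }\gamma_N,\ \sum_{i\le N}u_i^2\le2N\Big)\ge1-\exp(-N/R^{10}).$$

*Proof.* We first bound $m(X)$ from below. Write $g^*=\chi_N/\int\chi_N=\sum_{j\le J}w_j\phi_{\sigma_j}(\cdot-\mu_j)$. Then $w_j\ge c/T$ and $g^*\ge\{1-O(T^{-1/2})\}g_N$.

Put $\tau=1/\log N$ and $\kappa=\eta+1$. Let $U_j$ be the set of parameters whose location and scale satisfy the condition in (7) relative to $(\mu_j,\sigma_j)$. These sets are disjoint for large $N$. The prior density of $\sigma$ is of order $\sigma^{\eta-1}$ near zero, so

$$\alpha_j:=\alpha P_0(U_j)\ge c\tau^2T^{-\kappa},\qquad\sum_j\alpha_j\to0.$$

Consider the event that $(1-2\tau)w_j\le P(U_j)\le(1-\tau)w_j$ for all $j$. On it, $g_P\ge e^{-7\tau}g_N$ by (7). To bound its prior probability, integrate the Dirichlet density of $(P(U_j))_{j\le J}$. The mass left outside the $U_j$ is at least $\tau$. Moreover $1/\Gamma(\alpha_j)\ge\alpha_j$, $\prod_jP(U_j)^{\alpha_j}\ge c/T$, and the integral of $1/x$ over each coordinate range is at least $\tau$. The probability is therefore at least $c\tau^\alpha T^{-1}\prod_j(\tau\alpha_j)$.

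Since $N\tau=O(T\log\log N)$, it follows that for all covariate values in $[0,1]^N$,

$$m(X)\ge e^{-t}\prod_{i\le N}g_N(X_i),\qquad t=\kappa J\log T+O(T\log\log N)=O(N/R^8).\tag{12}$$

Now let $\epsilon=R^{-3/2}$ and consider four events.

- $\mathcal F_1$: $J_\epsilon>N/R^7$. By (4), $\mathbb M(\mathcal F_1)\le e^{-N/R^7}$ for large $N$.
- $\mathcal F_2$: more than $J+T/R^2$ indices $h\le J_\epsilon$ have $\sigma_h\le(\log N)/T$. By (4) and $P_0(\sigma\le s)\le Cs^\eta$,
$$\mathbb M(\mathcal F_2)\le\exp\{-\kappa(J+T/R^2)\log T+O(T\log\log N)\}.$$
- $\mathcal F_3$: $\mathcal F_1$ fails and $\|g_P-g_N\|_1>20\epsilon$.
- $\mathcal F_4$: $\sum_{i\le N}u_i^2>2N$.

Off $\mathcal F_1$, both $g_P$ and $g_N$ are within $2\epsilon$ of step functions with $O(N/R^4)$ steps. Let $E_P$ be the set where the first step function exceeds the second. Then $E_P\in\mathcal E_V$ with $V=O(N/R^4)$, and on $\mathcal F_3$,

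$$\int_{E_P}(g_P-g_N)\ge\tfrac12\|g_P-g_N\|_1-8\epsilon>2\epsilon.$$

Let $\Omega$ be the event that the empirical measure of the covariates is within $\epsilon$ of the law with density $g_N$, uniformly over $\mathcal E_V$. Its probability under $g_N$ tends to one, by (5). Hoeffding's (1963) inequality, applied given $P$, yields $\mathbb M(\mathcal F_3\cap\Omega)\le e^{-2N/R^3}$.

Let $\mathcal F$ be the union of the four events. The term $\kappa J\log T$ cancels between (12) and the bound for $\mathcal F_2$, so (3) gives

$$\mathrm E_{g_N}\{\Pi_X(\mathcal F)\mathbf 1_\Omega\}\le\exp[-\{\kappa+o(1)\}N/R^{10}].$$

As $\kappa>1$, Markov's inequality shows that $\Pi_X(\mathcal F)\le\exp(-N/R^{10})$ with probability tending to one.

It remains to show that every sequence of values of $Q$ outside $\mathcal F_1\cup\mathcal F_2\cup\mathcal F_3$ copies $\chi_N$ to within $o(1)$. Keep the first $J_\epsilon$ components and rescale the covariate by $T$. Apply Lemma 1 with $v(t)=g_N(t/T)$. The $L^1$ error is at most $21\epsilon T=o(L)$. By (11), condition (8) holds with $a_j=a(j/T)$. Since $\mathcal F_2$ fails, there are at most $T+o(T)$ narrow components. Part (ii) therefore matches the first sum in (10).

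If $b>0$, remove the narrow components. By part (i) they number at least $T-o(L)$. By part (ii) their sum, on the original scale, is within $o(1)$ in $L^1$ of the first sum in (10). The remaining components thus sum to within $o(1)$ of $b\,g(x)\Lambda_B(Lx)$. At most $L+o(L)$ of them have scale at most $(\log N)/T$, and $L(\log N)/T\to\infty$. Lemma 1, with $(L,B)$ in place of $(T,A)$ and with $d_j=0$, matches the second sum. ∎

From now on, "copies" means "copies to within $\gamma_N$".

### 7.2 From the covariates to the full posterior

Suppose that $n\le N/2$ and $\Pi_X(\sum_{i\le N}u_i^2\le2N)\ge1/2$. At most $n$ components contain a complete case. Restrict their marks so that $\xi$ lies in a fixed closed ball in $\Xi$ and $|\rho|\le n/N$. This has probability at least $(cn/N)^n$, and (6) gives

$$-\log m(Y|X)\le C\Big\{n\log(N/n)+\sum_{i\le n}(1+Y_i)^2\Big\}.\tag{13}$$

Because the response is discrete, its likelihood is at most one. For every set $S$ of values of $Q$, therefore,

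$$\Pi_N(Q\notin S)\le\Pi_X(Q\notin S)/m(Y|X).\tag{14}$$

**Lemma 3.** Let $\mathcal N$ be an infinite set of sample sizes along which $n/N\to0$. Fix $B$ and $b$, and choose $R$ as above with, in addition, $R^{10}\le\sqrt{N/n}$. For integers $l\geq1$, let $S_{N,l}(g)$ be sets of values of $Q$ with this property: for each $g$ and $l$, for all large $A$ and then all large $N\in\mathcal N$, every $Q$ that copies $\chi_N$ belongs to $S_{N,l}(g')$ whenever $\|g'-g\|_\infty<1/(2l)$.

Then for generic $g$ there are $N_l\to\infty$ in $\mathcal N$ such that, for every regression $q$,

$$\Pi_{N_l}\{Q\in S_{N_l,l}(g)\}\to1\quad\text{in probability}.$$

*Proof.* Let $O_l$ be the interior of the set of $g$ for which some $N\in\mathcal N$ with $N\ge l$ satisfies

$$\Pr{}_g\Big[\Pi_X\Big\{Q\in S_{N,l}(g),\ \sum_{i\le N}u_i^2\le2N\Big\}\ge1-e^{-\sqrt{nN}}\Big]>1-1/l.\tag{15}$$

Given $g$ and $0<r<1/(2l)$, choose $A$ and then $N\geq l$ so large that the assumed property holds, $\|g_N-g\|_\infty<r$, and the event in Lemma 2 has probability above $1-1/l$. For this fixed $N$, the probability of that event is continuous in the sampling density. Hence (15) holds throughout a neighbourhood of $g_N$, and $g_N\in O_l$. This shows that $O_l$ is dense.

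For $g\in\bigcap_lO_l$, choose $N_l$ as in (15). By C3, the right-hand side of (13) is $o_p(\sqrt{nN})$ along this sequence. The conclusion follows from (14). ∎

### 7.3 Proof of Theorem 1

Choose $\mathcal N$ so that $n\log N/N\to0$ along it. Take $b=0$, and let $R$ grow so slowly that also $n=o(T)$. Write $\mathrm E_*$ for expectation over marks drawn independently from the prior. Let $S_{N,l}(g)$ consist of those $Q$ whose $n$ largest weights sum to at most $1/l$ and for which

$$\mathrm E_*\|f_P-g\bar K\|_1\le1/l.$$

We check the hypothesis of Lemma 3. Suppose that $Q$ copies $\chi_N$. The matched components have total weight $1-o(1)$ and individual weights $O(1/T)$. Hence the $n$ largest weights sum to $o(1)$.

Fix $y$ and put $\psi_y(u)=\phi(u)\mathrm E_*p(y|u;\xi,\rho)$. This function has integral $\bar K(y)$ and total variation at most $2$. The $\mathrm E_*$-mean of the contribution of the matched components to $f_P(y,x)$ is within $o(1)$ in $L^1$ of

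$$g(x)A^{-1}\sum_{j\in\mathbb Z}\psi_y\{(Tx-j)/A\}.$$

This is $g(x)$ times a Riemann sum of mesh $1/A$, so it is within $2g(x)/A$ of $g(x)\bar K(y)$. For large $N$, the variance of the same contribution is at most

$$\sum_{h\text{ matched}}\pi_h^2\phi_{\sigma_h}^2(x-\mu_h)\le\|g\|_\infty A^{-1}g_P(x).$$

Since $\|f_P-g\bar K\|_1=2\sum_y\int_0^1(g\bar K-f_P)_+\,dx$, we obtain, uniformly over such $Q$,

$$\limsup_N\mathrm E_*\|f_P-g\bar K\|_1\le2\sum_y\min\big\{\bar K(y),\ 2/A+(\|g\|_\infty/A)^{1/2}\big\}.$$

The right-hand side tends to zero as $A\to\infty$, so Lemma 3 applies.

Given the data, $Q$ and the allocations, the marks of components containing no complete case are independent draws from the prior. Redraw the other marks, of which there are at most $n$, from the prior as well. On $S_{N,l}(g)$ this changes $f_P$ by at most $2/l$ in $L^1$. Hence

$$\int\|f_P-g\bar K\|_1\,d\Pi_{N_l}\le3/l+2\Pi_{N_l}\{Q\notin S_{N_l,l}(g)\},$$

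which tends to zero in probability. ∎

### 7.4 Proof of Theorem 2

For a pmf $q$, define

$$\Delta(q)=\inf_{\xi,\rho}\int_{\mathbb R}\sum_y\{e^{-u^2/2}p(y|u;\xi,\rho)-q(y)\}_+\,du,$$

where the infimum is over the whole parameter space. This functional is continuous, because $|\Delta(q)-\Delta(q')|\le\int\min(e^{-u^2/2},\|q-q'\|_1)\,du$.

We claim that $\Delta(q)=0$ implies $q\in\mathcal K$. Take a minimising sequence $(\xi_r,\rho_r)$ along which the integrand tends to zero for almost every $u$. Let $F_q$ be the distribution function of $q$, and fix $y$.

If $F_q(y)$ is $0$ or $1$, the integral is at least $\sqrt{2\pi}\,|F(y;\xi_r)-F_q(y)|$, so this difference tends to zero.

Otherwise, write the distribution function of $p(\cdot|u;\xi_r,\rho_r)$ at $y$ as $\Phi(a_r-b_ru)$. Since $1-e^{-u^2/2}\le u^2/2$,

$$\limsup_r|\Phi(a_r-b_ru)-F_q(y)|\le u^2/2\quad\text{for almost every }u.$$

Using two small values of $u$ shows that $(a_r,b_r)$ is eventually bounded. Letting $u\to0$ shows that every limit point $(a_*,b_*)$ has $\Phi(a_*)=F_q(y)$ and $b_*=0$. Integrating against $\phi(u)$ gives $F(y;\xi_r)\to F_q(y)$ again. Scheffé's lemma proves the claim.

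Under the hypothesis of the theorem, therefore, $\bar\Delta=\int g(x)\Delta(q_x)\,dx>0$.

For $B\in\{1/2,1/3,\dots\}$, put $b=(1-B)/\Lambda_B(0)$ and $\beta=b\phi_B(0)$. Then $b<1$ and $\beta<1$, and $\beta\to1$ as $B\to0$. Let $S_{N,l}(g)$ consist of those $Q$ with the following two properties. First, $\|g_P-g\|_1\le1/l$. Second, for some integer $L\ge l$, all but at most $L/l$ indices $j\in\{1,\dots,L\}$ are matched to distinct components with

$$|L\pi_h-b\,g(j/L)|+|L\mu_h-j|+|L\sigma_h-B|\le1/l.$$

Choose $\mathcal N$ so that $n/N\to0$ along it. The hypothesis of Lemma 3 follows from the definition of copying and from (11). Take $g$ in the intersection of the resulting generic sets over all $B$. Given $q$, choose $B$ with $\sqrt{2\pi}(1-\beta)\le\bar\Delta/2$.

Let $Q\in S_{N,l}(g)$, with arbitrary marks. For non-negative numbers, $(\sum_hz_h-z)_+\ge\sum_h(z_h-z)_+$. Hence

$$\tfrac12\|f_P-f_0\|_1\ge\sum_{h\text{ matched}}\int\sum_y\{\pi_hk(y,x;\theta_h)-f_0(y,x)\}_+\,dx.$$

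In the term matched to $j$, substitute $x=\mu_h+\sigma_hu$ and let $l\to\infty$. The height $\pi_h\phi(0)/\sigma_h$ is $\beta g(j/L)+o(1)$. For bounded $u$, the vector $f_0(\cdot,x)$ is either zero or within $o(1)$ of $g(j/L)q_{j/L}$ in $\ell^1$. Uniformly in $j$ and in the marks, the term is therefore at least

$$\frac BL\,g(j/L)\big\{\Delta(q_{j/L})-\sqrt{2\pi}(1-\beta)-o(1)\big\}.$$

Summing over $j$ gives $\|f_P-f_0\|_1\ge B\bar\Delta-o(1)$. By (2), the same bound holds for $D(P)$. The theorem follows with $\epsilon_0=B\bar\Delta/2$. ∎

### 7.5 A gamma prior on the concentration

In this appendix the prior on the weights matters only in (12) and in the bounds for $\mathcal F_1$ and $\mathcal F_2$. Suppose that $\alpha$ has a gamma prior, and put $\kappa=\eta$.

For (12), restrict $\alpha$ to $[T,T+1]$, which has probability $e^{-O(T)}$. Then $\alpha_j\ge c\tau^2T^{-\kappa}$ and $\tau^\alpha=e^{-O(T\log\log N)}$, while $\sum_j\alpha_j\to0$ because $\eta>1$. Thus (12) holds with the new $\kappa$.

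Averaging (4) and using $\mathrm E\alpha^j/j!\le C^j$ gives the bound for $\mathcal F_2$ with the same $\kappa$. Lastly, $J_\epsilon-1$ is now negative binomial, and so $\mathbb M(\mathcal F_1)\le C\exp\{-cN/(R^7\log R)\}$. This suffices because $t=O(N/R^8)$. Theorems 1 and 2 follow as before.

## 8 Appendix III

### 8.1 Proof of Theorem 3

We show in both cases that

$$m(Y|X)\ge e^{-o_p(n)}\prod_{i\le n}q_{X_i}(Y_i),\tag{16}$$

and then deduce consistency.

*Step 1: mixed regressions.* For an integer $l$, define

$$f_*(y,x)=\sum_{j=1}^lw_j\,\phi_{1/\sqrt l}(x-j/l)\,\tilde q_j(y),$$

with covariate marginal $g_*$. Here the $w_j$ are proportional to $g(j/l)$ and sum to one. Each $\tilde q_j$ is a finite mixture of pmfs $K(\cdot;\xi)$, with parameters in the given compact set, that is within $1/l$ of $q_{j/l}$ in $\ell^1$.

As $l\to\infty$, we have $f_*\to f_0$ and $g_*\to g$ for $0<x<1$. Moreover $e^{-C(1+y)^2}\le f_*\le g_*\le C$ on $\mathcal Y\times[0,1]$. Given $\epsilon>0$, dominated convergence allows us to fix $l$ so that $\mathrm E\log(f_0/f_*)$ and $\mathrm E\log(g/g_*)$ are both below $\epsilon$.

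With positive prior probability, $P$ gives nearly the correct masses to small neighbourhoods of the finitely many atoms of $f_*$. By C2 and (6), these neighbourhoods can be chosen so that $f_P\ge e^{-\epsilon(1+y)^2}f_*$ and $g_P\ge e^{-\epsilon}g_*$ on $\mathcal Y\times[0,1]$. Since $\epsilon$ is arbitrary, the law of large numbers gives

$$m(X)\ge e^{-o_p(N)}\prod_{i\le N}g(X_i),\qquad m(X)m(Y|X)\ge e^{-o_p(N)}\prod_{i\le N}g(X_i)\prod_{i\le n}q_{X_i}(Y_i).\tag{17}$$

By Markov's inequality, $m(X)\le N\prod_{i\le N}g(X_i)$ with probability tending to one. This proves (16) in case (a).

The first bound in (17) does not involve $q$. Choose $t_N=o(N)$ such that

$$\Omega_N=\Big\{X\in[0,1]^N:\ m(X)\ge e^{-t_N}\prod_{i\le N}g(X_i)\Big\}$$

has probability tending to one. Let $\mathbb H$ be the law under which the covariates are drawn from $g$ and everything else, including all $N$ responses, is drawn from $\Pi_X$. Under $\mathbb H$ the units are exchangeable given $P$. By (3), for large $N$,

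$$\mathbb M(\mathcal F\cap\Omega_N)\le e^{-cN}\quad\text{implies}\quad\mathbb H(\mathcal F\cap\Omega_N)\le e^{-cN/2}.\tag{18}$$

*Step 2: unmixed regressions.* Now assume only that $n\ge cN/\log N$. Fix $0<\epsilon<1$, and let $\mathcal D$ be the event that all of the following hold:

- at most $\epsilon n$ components are occupied;
- $\sum_{i\le N}u_i^2\le2N$;
- at most $\epsilon N$ units have $\sigma_{\delta_i}>\epsilon$.

Under $\mathbb M$, the number of occupied components is a sum of independent indicators with total mean $O(\log N)$. It exceeds $j=\lfloor\epsilon n\rfloor$ with probability at most $(C\log N)^j/j!\le e^{-cN}$. Given $P$ and the allocations, a unit with $\sigma_{\delta_i}>\epsilon$ falls in $[0,1]$ with probability bounded away from one. Hence $\mathbb M(\mathcal D^c\cap\Omega_N)\le e^{-cN}$, and (18) gives $\Pi_X(\mathcal D)\to1$ in probability. On $\mathcal D$,

$$N^{-1}\sum_{i\le N}\min(1,|X_i-\mu_{\delta_i}|)\le3\epsilon.$$

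Continue $\xi_0$ as a constant beyond each endpoint, and let $\varpi$ be its modulus of continuity, which is bounded. For small $r>0$, restrict the mark of each occupied component to $\|\xi_h-\xi_0(\mu_h)\|\le r$ and $|\rho_h|\le r$. On $\mathcal D$ this has probability at least $p_r^{\epsilon n}$, where $p_r>0$ does not depend on $\epsilon$ or $N$.

By C2 and (6), the log likelihood of $Y_i$ is then at least $\log q_{X_i}(Y_i)-Z_i$, where

$$Z_i=C(1+Y_i)^2\{r+\varpi(|X_i-\mu_{\delta_i}|)\}+ru_i^2.$$

With the observed responses held fixed, Jensen's inequality gives

$$\log\frac{m(Y|X)}{\prod_{i\le n}q_{X_i}(Y_i)}\ge\log\Pi_X(\mathcal D)+\epsilon n\log p_r-\frac1{\Pi_X(\mathcal D)}\int_{\mathcal D}\sum_{i\le n}Z_i\,d\Pi_X.$$

Take the expectation of the last integral under the true law. Given the covariates, the responses have bounded second moments, and $\mathcal D$ is symmetric in the units. By exchangeability the expectation is at most $Cn\{r+\varpi(\sqrt\epsilon)+\sqrt\epsilon\}$, with $C$ independent of $r$ and $\epsilon$. Apply Markov's inequality, and let $N\to\infty$, $\epsilon\to0$ and $r\to0$ in that order. This proves (16) in case (b).

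*Step 3: consistency.* In both cases $n\ge cN/\log N$. Fix $\epsilon>0$ and let $\mathcal A=\{\|f_P-f_0\|_1>16\epsilon\}$. Write $F_0$ and $F_P$ for the laws with densities $f_0$ and $f_P$.

Choose $y_0$ and a step function $s_0$, supported on $\{y\le y_0\}$, that is within $\epsilon$ of $f_0$. Put $\epsilon'=\epsilon/(2y_0+2)$. On $\{y\le y_0\}$, the density $f_P$ is within $\epsilon$ of a step function $s_P$ with at most $C_\epsilon J_{\epsilon'}$ steps. Let $E_P=\{y\le y_0,\ s_0>s_P\}$. On $\mathcal A$,

$$F_0(E_P)-F_P(E_P)\ge\tfrac12\|f_P-f_0\|_1-5\epsilon>3\epsilon.$$

Fix $\zeta>0$. If $J_{\epsilon'}\le\zeta n$, then $E_P\in\mathcal E_V$ with $V=C_\epsilon(\zeta n+1)$. Let $\Omega'$ be the event that the empirical measure $\mathbb P_n$ of the complete cases is within $\epsilon$ of $F_0$, uniformly over $\mathcal E_V$. By (5), its complement has true probability at most $C_\epsilon\sqrt\zeta+o(1)$.

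Let $\mathbb P_N$ be the empirical measure of all $N$ pairs. On $\mathcal A\cap\Omega'$, at least one of the following events occurs:

$$J_{\epsilon'}>\zeta n,\qquad\mathbb P_N(E_P)>F_P(E_P)+\epsilon,\qquad\mathbb P_n(E_P)>\mathbb P_N(E_P)+\epsilon.$$

The first two have $\mathbb M$-probability at most $e^{-cN}$, by (4) and Hoeffding's inequality. The third has $\mathbb H$-probability at most $e^{-2n\epsilon^2}$, by exchangeability and Hoeffding's inequality for sampling without replacement. By (18), $\mathbb H(\mathcal A\cap\Omega'\cap\Omega_N)\le e^{-c'n}$ for some $c'>0$ and all large $N$.

Under $\mathbb H$, the conditional law of $P$ given the observed data is $\Pi_N$. The true law of the observed data has density $\prod_{i\le n}q_{X_i}(Y_i)/m(Y|X)$ with respect to their law under $\mathbb H$. By (16), this density is at most $e^{c'n/2}$ with true probability tending to one. Hence

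$$\mathrm E\,\Pi_N(\mathcal A)\le e^{-c'n/2}+C_\epsilon\sqrt\zeta+o(1).$$

Since $\zeta$ is arbitrary, the proof is complete. ∎

### 8.2 Proof of Theorem 4

Let $\varphi(x)$ be bounded and continuous. Hoeffding's inequality under $\mathbb M$, the law of large numbers under $g$, and (18) show that

$$\Pi_X\Big(\Big|\int\varphi g_P-\int\varphi g\Big|>\epsilon\Big)\le e^{-cN}$$

with probability tending to one. By (18), the hypothesis of (13) also holds with probability tending to one. For fixed $n$ the bound in (13) is $O_p(\log N)$. By (14), $g_P\to g$ weakly in posterior probability.

Because $g$ vanishes outside $[0,1]$, this forces $\sum_h\pi_h\mathbf 1(\sigma_h>\epsilon)\to0$ for every $\epsilon>0$. Because the limiting law has no atoms, it then forces $\max_h\pi_h\to0$.

As in Section 7.3, we may therefore redraw the marks of the components containing complete cases, at a cost $o(1)$ in $L^1$. For a bounded Lipschitz function $\varphi(y,x)$,

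$$\sum_y\int\varphi f_P\,dx=\sum_h\pi_h\sum_yK(y;\xi_h)\varphi(y,\mu_h)+o(1).$$

Over the independent marks, the sum on the right has mean $\sum_y\int\varphi\,g\bar K\,dx+o(1)$ and variance at most $\|\varphi\|_\infty^2\max_h\pi_h$. Such functions determine the weak topology, and the result follows. ∎
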